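# The Price of Beating Statistical Linearization: Derivative-free Bayesian Inversion of Random Polynomial Models with Diffusion Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivative-free ensemble methods such as Blade replace a nonlinear forward model by a linear regression, yet can return well-calibrated uncertainty. We study this phenomenon in high dimension. The forward model is an isotropic Gaussian random polynomial from $\mathbb R^n$ to $\mathbb R^m$, with $m$ proportional to $n$. The prior is bounded and has an exact Lipschitz denoiser whose error is self-averaging.

We give a method that alternates statistical linearization with denoising. It is calibrated to any fixed accuracy with $O(n)$ forward evaluations, however strong the nonlinearity. We then ask how many evaluations it takes to do better. For each $k\ge2$, a one-dimensional test compares the degree-$k$ Taylor polynomial of the model's covariance with the prior's denoising curve. If the test passes and the method's fixed point is strictly stable, no algorithm with $o(n^{k+1})$ evaluations estimates any prescribed Lipschitz function of the state better asymptotically. If the test fails strictly, $O(n^k)$ evaluations and unlimited computation give better estimates of the pair products $x_ix_j$. Every exponent $k\ge3$ occurs as an exact threshold. For a Gaussian prior with $m\le n/2$, no number of evaluations helps.

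## 1 Introduction

In many scientific inverse problems the simulator can be run but not differentiated. We consider

$$y=\mathcal G(x^*)+\sigma\epsilon,\qquad x^*\sim p,\quad \epsilon\sim\mathcal N(0,I_m),\tag{1}$$

where $\mathcal G:\mathbb R^n\to\mathbb R^m$ is a black box and $p$ is available through a diffusion model. The cost of an algorithm is its number of evaluations of $\mathcal G$.

Zheng et al. [1] introduced Blade, which alternates a diffusion prior step with a likelihood step based on statistical linearization. On a Navier–Stokes problem it uses about $39n$ evaluations. After tuning, it attains a spread-skill ratio near one and the best continuous ranked probability score (CRPS) among the methods tested. Its convergence theorem carries the linearization error as an additive bias, so it cannot explain such behavior when the model is far from linear.

This leaves two questions. Can a linear surrogate give correct uncertainty when its residual is large? And how many more evaluations would a better method need?

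We answer both for typical forward models, drawn from the rotation-invariant Gaussian polynomial ensemble. Under the assumptions of Section 3.1, our contributions are the following.

- **Calibration.** We construct a derivative-free method whose ensemble is asymptotically exchangeable with the truth after every iteration. Its error follows an explicit scalar recursion (Theorem 3.3).
- **The cost of improvement.** For each $k\ge2$ we give an explicit test. If it passes and the recursion's fixed point is strictly stable, then $o(n^{k+1})$ adaptive evaluations cannot improve on the method. If it fails strictly, $O(n^k)$ evaluations can (Theorem 3.4).
- **Exactness.** If the fixed point is strictly stable and the test passes at the degree of the model, the ensemble reproduces the true posterior expectation of every prescribed Lipschitz function. For a Gaussian prior with $m\le n/2$, this holds at every degree and every positive noise level (Corollary 3.5 and Section 4).

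## 2 Background

**Diffusion priors.** We scale states so that $|x|\approx1$; pixel values are $\sqrt n\,x_i$. For $\theta\in\mathbb R^n$ and $\gamma\ge0$, define the probability measure

$$p_{\theta,\gamma}(dx)=\exp\!\big(n[\langle\theta,x\rangle-\tfrac\gamma2|x|^2-F_\gamma(\theta)]\big)\,p(dx).$$

It is the posterior of $x^*$ given that the Gaussian channel $\vartheta_\gamma=\gamma x^*+n^{-1/2}B_\gamma$ takes the value $\theta$, where $(B_\gamma)$ is a Brownian motion. A diffusion model supplies its mean, the denoiser $\mathsf d_\gamma=\nabla F_\gamma$. Reverse diffusion from $\theta/\gamma$ supplies samples from it. We assume both are exact.

**Ensemble Kalman methods.** These methods are exact in the mean-field limit for linear Gaussian problems, and accurate near that case [2, 3]. Recent derivative-free methods with diffusion priors use Kalman updates [4], Metropolis corrections [5] or zeroth-order Langevin dynamics [6].

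**Random nonlinear models and message passing.** Fyodorov [7] introduced (1) with a Gaussian field $\mathcal G$. Bereyhi et al. [8] predicted its Bayes error for a binary product prior by the replica method. Montanari and Subag [9] analyzed algorithms for the unplanted equations.

Our algorithm is a derivative-free, orthogonalized form of approximate message passing (AMP). Its analysis uses Bolthausen's conditioning technique [10]; see [11] for non-separable denoisers.

**Lower bounds.** In related models, AMP is optimal among first-order methods with boundedly many iterations [12, 13] and among polynomial estimators of degree $o(n)$ [14]. Adaptive query lower bounds are known for matrix PCA [15] and spherical tensor PCA [16].

## 3 Method

### 3.1 Setting and schedule

**Assumption 3.1 (Forward model).** We have $m/n\to\alpha\in(0,\infty)$ and $\sigma>0$. The components of $\mathcal G$ are independent centered Gaussian processes, independent of $(x^*,\epsilon)$, with covariance $\xi(\langle x,x'\rangle)$. Here $\xi(t)=\sum_{j=1}^dc_j^2t^j$ is fixed and known, and $c_1\ne0$.

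**Assumption 3.2 (Prior).** The prior is supported in a centered ball of fixed radius, and $|x^*|\to1$ in probability. Each $\mathsf d_\gamma$ is $L$-Lipschitz, with $L$ independent of $n$ and $\gamma$. For each $\gamma\ge0$, $|\mathsf d_\gamma(\vartheta_\gamma)|^2$ converges in probability to a constant $M(\gamma)$, and $M(0)<1$.

No product structure is assumed. Examples include i.i.d. bounded pixels or patches with any nondegenerate law, possibly multimodal. Another is the *Gaussian prior*, by which we mean $\mathcal N(0,I/n)$ restricted to the ball of radius 2.

Put

$$s(q)=\sigma^2+\xi(1)-\xi(q),\qquad \Gamma(q)=\frac{\alpha\,\xi'(q)}{s(q)}.$$

Starting from $q_0=\gamma_0=0$, define

$$\gamma_{t+1}=\Gamma(q_t),\qquad q_{t+1}=M(\gamma_{t+1}),\qquad \beta_t^2=\alpha/s(q_t).\tag{2}$$

By Lemma A.1, $q_t$ and $\gamma_t$ increase strictly to limits $q_*<1$ and $\gamma_*$.

### 3.2 Likelihood and prior steps

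Write $\operatorname{unit}(v)=v/|v|$. Let $\Pi_t$ project onto the orthogonal complement of $a_1,\dots,a_t$ in $\mathbb R^n$. Let $\Pi'_t$ project onto the orthogonal complement of $\omega_0,\dots,\omega_t$ in $\mathbb R^m$. If a projected vector below vanishes, use any unit vector in the range of the projection.

**Algorithm 1.** Fix a probe radius $\rho\in(0,1]$. Set $a_0,\theta_0,\omega_{-1},h_{-1},\beta_{-1}$ to zero. For $t=0,\dots,K-1$:

1. *Innovation.* Set $\iota_t=\Pi'_{t-1}(y-\mathcal G(a_t))$ and $\omega_t=\omega_{t-1}+(\beta_t^2-\beta_{t-1}^2)^{1/2}\operatorname{unit}(\iota_t)$.
2. *Statistical linearization.* Draw fresh $v_1,\dots,v_J$ uniformly from the unit sphere, and set
$$A_t=\frac n{2J\rho}\sum_{j=1}^J\big[\mathcal G(a_t+\rho v_j)-\mathcal G(a_t-\rho v_j)\big]v_j^\top,\qquad h_t=A_t^\top\omega_t/\sqrt n .$$
3. *Likelihood step.* Set $\theta_{t+1}=\theta_t+\Pi_t(h_t-h_{t-1})+(\gamma_{t+1}-\gamma_t)a_t$.
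4. *Prior step.* Set $a_{t+1}=a_t+(q_{t+1}-q_t)^{1/2}\operatorname{unit}(\Pi_t\mathsf d_{\gamma_{t+1}}(\theta_{t+1}))$.

Return independent samples $x^{(1)},\dots,x^{(N)}$ from $\hat p_K=p_{\theta_K,\gamma_K}$.

The cost is $K(2J+1)$ evaluations. The matrix $A_t$ is the empirical cross-covariance of the probe ensemble multiplied by the inverse of its known covariance. The radius $\rho$ does not tend to zero, so the regression residual need not be small.

### 3.3 Theoretical analysis

A *field* is a map $f$ from the prior's ball into a Hilbert space, with Lipschitz constant bounded uniformly in $n$. It may depend on $n$ but not on $\mathcal G$. Write $\mu f=\int f\,d\mu$ and

$$\mathsf e_f(\gamma)=\mathbb E\big|f(x^*)-\mathbb E[f(x^*)\mid\vartheta_\gamma]\big|^2 .$$

**Theorem 3.3 (Calibration).** *Under Assumptions 3.1 and 3.2, fix $K,N\ge1$ and let $J/n\to\infty$, however slowly. Then the law of $(x^*,x^{(1)},\dots,x^{(N)})$ is within $o(1)$ of an exchangeable law in the Wasserstein distance $W_2$. For every field $f$,*

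$$\mathbb E|f(x^*)-\hat p_Kf|^2=\mathsf e_f(\gamma_K)+o(1).$$

*In particular, the mean of $\hat p_K$ has mean squared error $1-q_K+o(1)$. Moreover, $\mathsf e_f(\gamma_K)-\mathsf e_f(\gamma_*)\to0$ as $K\to\infty$, uniformly in $n$.*

Since $J/n$ may diverge arbitrarily slowly, any fixed accuracy is reached with $O(n)$ evaluations. Exchangeability gives a spread-skill ratio tending to one, after the usual finite-$N$ correction.

To state the main theorem, put $\bar q=1-q_*$ and $s_*=s(q_*)$. The prior enters through

$$\tilde M(g)=M(\gamma_*+g)-q_*,\qquad \mathcal M(g)=\tfrac12\int_0^g\tilde M,\qquad \mathsf C(r)=\sup_{g\ge0}\big[\tfrac12gr-\mathcal M(g)\big].$$

The forward model enters through the Taylor polynomials of its covariance at $q_*$:

$$\xi_k(r)=\sum_{j=1}^k\frac{\xi^{(j)}(q_*)}{j!}r^j,\qquad \mathsf H_k(r)=-\frac\alpha2\log\Big(1-\frac{\xi_k(r)}{s_*}\Big)-\frac{\gamma_*r}2 .$$

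We call the fixed point *strictly stable* if $\Gamma'(q_*)\limsup_{g\downarrow0}\tilde M(g)/g<1$.

**Theorem 3.4 (Cost of improvement).** *Under Assumptions 3.1 and 3.2, fix $k\ge2$.*

*(a) Suppose that the fixed point is strictly stable and $\mathsf H_k(r)<\mathsf C(r)$ for all $r\in(0,\bar q]$. Let $\hat f$ be the output of any randomized algorithm that sees $y$ and makes $o(n^{k+1})$ adaptive exact evaluations of $\mathcal G$. Then, for every field $f$,*

$$\mathbb E|f(x^*)-\hat f|^2\ge\mathsf e_f(\gamma_*)-o(1).$$

*(b) Suppose that $\mathsf H_k(r)>\mathsf C(r)$ for some $r\in(0,\bar q]$, and let $f(x)=xx^\top$. There are a constant $c>0$ and an algorithm making $O(n^k)$ evaluations such that, for all large $n$,*

$$\mathbb E|f(x^*)-\hat f|^2\le\mathsf e_f(\gamma_*)-c .$$

*In both parts, computation and access to the prior are unrestricted.*

**Corollary 3.5 (Exactness).** *If the hypotheses of (a) hold for some $k\ge d$ and $J/n\to\infty$, then for every field $f$,*

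$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb E\big|\hat p_Kf-\mathbb E[f(x^*)\mid\mathcal G,y]\big|^2=0 .$$

Indeed, $O(n^d)$ evaluations determine $\mathcal G$, so (a) applies to the posterior mean. Theorem 3.3 and Pythagoras' identity give the claim. The two theorems are proved in Appendix A.

**Remark 3.6.**

**Interpretation.** $\mathsf C(r)$ is the prior's cost of raising the overlap with the truth from $q_*$ to $q_*+r$. $\mathsf H_k(r)$ is the likelihood gain offered by a degree-$k$ surrogate, and it increases with $k$. Suppose (a) applies at $k-1$ and (b) applies at $k$. Then the cost of improvement is exactly of order $n^k$: between budgets of order $n$ and $n^k$, nothing is gained.

**CRPS.** The pixel-averaged CRPS is the squared error for
$$f(x)=n^{-1/2}\big(1\{\sqrt nx_i\le\cdot\}-1\{0\le\cdot\}\big)_{i\le n}\in L^2(\mathbb R)^n .$$
Replacing each step by a ramp of width $\eta$ makes $f$ Lipschitz and moves it by $O(\sqrt\eta)$. Hence Theorem 3.3, Theorem 3.4(a) and Corollary 3.5 also cover the CRPS and the pixel marginals.

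**Comparison to prior work.** The bound in [1] retains a linearization bias, which is absent from Corollary 3.5. The lower bounds in [12–14] restrict the number of iterations or the form of the estimator. Theorem 3.4(a) restricts only the number of evaluations. Compared with [15, 16], it gives the exact error below the threshold for non-product priors, and a rule that selects the threshold's exponent.

## 4 Examples

For the Gaussian prior, $M(\gamma)=\gamma/(1+\gamma)$, and therefore

$$\mathsf C(r)=-\tfrac12\big[r/\bar q+\log(1-r/\bar q)\big].$$

### 4.1 Exactness at every degree

Let $\alpha\le1/2$, with $\xi$ and $\sigma$ arbitrary. For $q<1$, put $A=\xi'(q)(1-q)$ and $B=\xi''(q)(1-q)^2/2$. Then $s(q)>A+B$. With $z=A/(A+B)$,

$$(1-q)^2\Gamma'(q)=\alpha\Big(\frac{2B}{s(q)}+\frac{A^2}{s(q)^2}\Big)<\alpha\big(2(1-z)+z^2\big)\le1 .$$

Since $M'(\gamma_*)=\bar q^2$, the fixed point is strictly stable. For $k\ge d$ we also get $\mathsf H_k''(r)=\Gamma'(q_*+r)/2<\mathsf C''(r)$. Both functions vanish at zero together with their first derivatives, so $\mathsf H_k<\mathsf C$. Corollary 3.5 applies.

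### 4.2 Every exponent from three upward occurs

Take $\xi(t)=\varepsilon t+t^3+\dots+t^d$. Put $\alpha_2=\infty$, and for $3\le k\le d$,

$$\alpha_k=\inf_{0<r<1}\frac{r+\log(1-r)}{\log\big(1-(r^3+\dots+r^k)/(\sigma^2+d-2)\big)} .$$

The ratio diverges at both endpoints, so $\alpha_3>\dots>\alpha_d>0$. Fix $\alpha\in(\alpha_k,\alpha_{k-1})$ and let $\varepsilon\downarrow0$.

Since $M(\Gamma(q))=O(\varepsilon+q^2)$, both $q_*$ and $\Gamma'(q_*)$ are $O(\varepsilon)$. So the fixed point is strictly stable. Each $\mathsf H_j(r)/r^2$ converges uniformly to its value at $\varepsilon=q_*=0$. Also,
$$\mathsf C(r)\ge-\tfrac12[r+\log(1-r)]\ge r^2/4,$$
and $\mathsf C$ converges pointwise to the middle expression.

For small $\varepsilon$, part (a) therefore applies at $k-1$ and part (b) at $k$. The cost of improvement is of order $n^k$. As $\alpha$ grows, the exponent passes through $d,d-1,\dots,3$.

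## 5 Conclusion

For random polynomial models in high dimension, a large linearization residual does not prevent calibration. Whether a better method exists, and at what polynomial cost, is decided by comparing two scalar functions.

The results have several limitations.

- They concern an isotropic random model and an exact Lipschitz denoiser. They do not cover a given PDE solver.
- Algorithm 1 shares Blade's two ingredients but is a different iteration.
- Corollary 3.5 matches expectations of prescribed fields. It does not assert closeness to the posterior in total variation or in $W_2$.
- Boundary cases of the test are not covered. When (b) already applies at $k=2$, we prove no matching lower bound.
- The algorithm in (b) is not computationally efficient, and we do not determine the optimal error beyond its threshold.

## Appendix A Theory

### A.1 Notation

Constants $C,c>0$ do not depend on $n$. Limits of random variables are in probability. Write $\mathcal G=W\phi$, where $\phi(x)=(c_jx^{\otimes j})_{j\le d}\in\mathcal H$ and $W$ is standard Gaussian in $\mathbb R^m\otimes\mathcal H$. Put $\phi^*=\phi(x^*)$, and let $\mathbb P$ denote the true law.

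We use four standard facts.

**(T1)** If $\nu$ is Gaussian with covariance at most $vI$, then $W_2^2(\mu,\nu)\le2v\,\mathrm{KL}(\mu\|\nu)$ [17].

**(T2)** For an event $A$,
$$\mu(A)\log\tfrac1{\nu(A)}\le\mathrm{KL}(\mu\|\nu)+\log2,\qquad \mathrm{KL}(\mu(\cdot|A)\|\nu)\le\tfrac{\mathrm{KL}(\mu\|\nu)+1}{\mu(A)}+\log\tfrac1{\mu(A)}.$$

**(T3)** Lipschitz functions of a standard Gaussian vector have Gaussian concentration. A standard Gaussian tensor of bounded order with sides $O(n)$ has expected injective norm $O(\sqrt n)$.

**(T4)** For a standard Gaussian matrix $\Xi$ and independent standard Gaussian vectors $z,z'$, Gordon's inequality [18] gives
$$\mathbb E\sup_b\big[\varrho(b)-|\Xi\chi_b|\big]\le\mathbb E\sup_b\big[\varrho(b)-|z||\chi_b|+\langle z',\chi_b\rangle\big]+\sup_b|\chi_b|$$
for bounded deterministic $\varrho$ and $\chi$. By Sudakov–Fernique, enlarging the increment variances of a Gaussian process while keeping its mean does not decrease its expected supremum.

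### A.2 Proof of calibration

**Lemma A.1 (The prior).**

*(i) $M$ is continuous, strictly increasing and less than one.*

*(ii) Along the channel $\vartheta$, for $\gamma\le\gamma'$,*
$$\langle\mathsf d_\gamma,x^*\rangle\to M(\gamma),\qquad\langle\mathsf d_\gamma,\mathsf d_{\gamma'}\rangle\to M(\gamma),\qquad F_{\gamma'}-F_\gamma\to\tfrac12\int_\gamma^{\gamma'}M .$$

*(iii) There is an increasing concave function $\varpi$, depending only on $L$, with $\varpi(0+)=0$ and $W_2(\mu,p_{\theta,\gamma})\le\varpi(\mathrm{KL}(\mu\|p_{\theta,\gamma})/n)$. In particular, $(\theta,\gamma)\mapsto p_{\theta,\gamma}$ is uniformly continuous in $W_2$, uniformly in $n$.*

*Proof.* (i) The posterior covariance $\Sigma=\nabla^2F_\gamma/n$ is at most $LI/n$. The derivative of $\mathbb E|\mathsf d_\gamma|^2$ is $n\,\mathbb E\operatorname{tr}\Sigma^2$, which lies between $(\mathbb E\operatorname{tr}\Sigma)^2$ and $L\,\mathbb E\operatorname{tr}\Sigma$. Since $\mathbb E\operatorname{tr}\Sigma\to1-M$, the claims follow.

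(ii) The variable $\langle\mathsf d_\gamma,x^*-\mathsf d_\gamma\rangle$ has second moment $O(1/n)$. So does its conditional expectation $\langle\mathsf d_\gamma,\mathsf d_{\gamma'}-\mathsf d_\gamma\rangle$. The last limit follows from Itô's formula:
$$dF_\gamma=\big(\langle\mathsf d_\gamma,x^*\rangle-\tfrac12|\mathsf d_\gamma|^2\big)d\gamma+n^{-1/2}\langle\mathsf d_\gamma,dB\rangle .$$

(iii) Let the divergence be $\eta n$, and observe $Y_t=tX+n^{-1/2}B_t$ with $X\sim\mu$. In its own filtration, $Y$ has drift $m_t=\mathbb E[X|Y_t]$. For $X\sim p_{\theta,\gamma}$ the drift would be $\mathsf d_{\gamma+t}(\theta+Y_t)$. Girsanov's theorem and data processing give
$$\int_0^T\mathbb E|m_t-\mathsf d_{\gamma+t}(\theta+Y_t)|^2dt\le2\eta .$$
Drive both processes by the same Brownian motion and apply Grönwall's inequality. Since $\mathbb E|Y_T/T-X|^2=1/T$, we get $W_2\le2T^{-1/2}+e^{LT}\sqrt{2\eta/T}$. Take the infimum over $T$.

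Finally, $\mathrm{KL}(p_{\theta',\gamma'}\|p_{\theta,\gamma})\le Cn(|\theta-\theta'|+|\gamma-\gamma'|)$. ∎

Put $\delta_t=\gamma_{t+1}-\gamma_t$. The *reference iteration* is Algorithm 1 with two changes. It uses $A_t=D\mathcal G(a_t)$, and it adds independent $\mathcal N(0,\delta_t(I-\Pi_t)/n)$ noise in step 3. Its transcript is $\mathcal F_t=(\iota_0,\theta_1,\dots,\iota_t,\theta_{t+1})$.

Define an *ideal law* $\mathbb P'$ as follows. Draw $x^*\sim p$. Given $x^*$ and the past, draw
$$\iota_t\sim\mathcal N(0,\mathsf v_t\Pi'_{t-1}),\qquad\theta_{t+1}-\theta_t\sim\mathcal N(\delta_tx^*,\delta_tI/n),$$
where $\mathsf v_0=s(0)$ and $\mathsf v_t=(s(q_{t-1})-s(q_t))\,s(q_t)/s(q_{t-1})$. Under $\mathbb P'$, the $\theta_i$ have the law of the $\vartheta_{\gamma_i}$ given $x^*$. The posterior given $\mathcal F_t$ is $p_{\theta_{t+1},\gamma_{t+1}}$.

**Lemma A.2 (The reference iteration).** *Fix $t$.*

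*(i) On $(x^*,\mathcal F_t)$ we have $\mathrm{KL}(\mathbb P\|\mathbb P')=o(n)$.*

*(ii) Under $\mathbb P$, $a_i=\mathsf d_{\gamma_i}(\theta_i)+o_P(1)$ and $\langle a_i,x^*\rangle\to q_i$ for $1\le i\le t+1$.*

*(iii) Under $\mathbb P$, $\bar\epsilon:=\mathbb E[\epsilon\mid x^*,\mathcal F_t]/(\sigma\sqrt n)=\omega_t+o_P(1)$.*

*Proof.* By construction, $\langle a_i,a_j\rangle=q_{i\wedge j}$ and $\langle\omega_i,\omega_j\rangle=\beta_{i\wedge j}^2$. Hence the vectors $d_t=\phi(a_t)-\phi(a_{t-1})$ are orthogonal, with $|d_t|^2=s(q_{t-1})-s(q_t)$.

For $i<t$, the vector $y-\mathcal G(a_i)$ lies in the span of $\omega_0,\dots,\omega_{t-1}$. So $\iota_t=-\Pi'_{t-1}Wd_t$ for $t\ge1$. Thus step $t$ reveals $W$ on $\operatorname{ran}\Pi'_{t-1}\otimes d_t$ (if $t\geq1$) and on the tensors
$$k_t(v)=\omega_t\otimes D\phi(a_t)v-\omega_{t-1}\otimes D\phi(a_{t-1})v,\qquad v\in\operatorname{ran}\Pi_t .$$
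For such $v$ and $i,j\le t$, we have $D\phi(a_i)v\perp\phi(a_j)$ and $\langle D\phi(a_i)v,D\phi(a_j)v'\rangle=\xi'(q_{i\wedge j})\langle v,v'\rangle$. Therefore all revealed subspaces are mutually orthogonal, and $|k_t(v)|^2=\delta_t|v|^2$.

Let $V$ be the span of the subspaces revealed so far. Each was chosen from the past. So, given $x^*$ and the current transcript, the part of $W$ in $V^\perp$ has density proportional to the standard Gaussian density times $\exp(-|y-W\phi^*|^2/2\sigma^2)$. It is Gaussian with

$$\text{precision form }\ |w|^2+\sigma^{-2}|w\phi^*|^2,\qquad\text{mean }\ \sqrt n\,P_{V^\perp}(\bar\epsilon\otimes\phi^*).\tag{3}$$

The mean comes from integration by parts, with $\bar\epsilon$ computed from the current transcript.

We argue by induction. At each stage (ii) follows from (i): use (T1) to couple the $\theta_i$ to the exact channel, then apply Lemma A.1(ii) and Gram–Schmidt.

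*The innovation.* For $t=0$, the vector $y$ has conditional variance $s(0)+o_P(1)$ per coordinate, and $\bar\epsilon=\omega_0+o_P(1)$. For $t\ge1$, put
$$\hat s_t=\sigma^2+|\phi^*|^2-\sum_{i\le t}\langle\phi^*,d_i\rangle^2/|d_i|^2 .$$
By (ii), $\langle\phi^*,d_i\rangle\to|d_i|^2$, so $\hat s_t\to s(q_t)$.

The rows of $(W,\epsilon)$ in $\operatorname{ran}\Pi'_{t-1}$ are independent standard Gaussians, conditioned to annihilate $(\phi^*,\sigma)$ and $(d_i,0)$ for $i<t$. Hence $\iota_t$ is centered and isotropic on that range, with variance $|d_t|^2\hat s_t/\hat s_{t-1}\to\mathsf v_t$. Revealing it adds
$$\frac{\langle\phi^*,d_t\rangle}{|d_t|^2\hat s_t}\,\frac{\iota_t}{\sqrt n}$$
to $\bar\epsilon$. The squared norm of this vector tends to $\alpha\mathsf v_t/s(q_t)^2=\beta_t^2-\beta_{t-1}^2$. So now $\bar\epsilon=\omega_t+o_P(1)$.

*The likelihood step.* We have
$$k_t(v)\phi^*=\langle v,x^*\rangle\big[\xi'(\langle a_t,x^*\rangle)\omega_t-\xi'(\langle a_{t-1},x^*\rangle)\omega_{t-1}\big].$$
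By (3), $\Pi_t(h_t-h_{t-1})$ has mean $(\delta_t+o_P(1))\Pi_tx^*$. Its covariance is $\delta_t\Pi_t/n$, except that the variance in one direction is multiplied by a factor in $[c,1]$. Only that scalar coordinate is correlated with $\epsilon$, so $\bar\epsilon$ moves by $O_P(n^{-1/2})$. The remaining component of $\theta_{t+1}-\theta_t$ has the ideal covariance and mean $\delta_ta_t=\delta_t(I-\Pi_t)x^*+o_P(1)$.

Each conditional divergence from the ideal law is therefore $o_P(n)$. Each is also at most $Cn(1+|\bar\epsilon|^2)$, and $|\bar\epsilon|^2$ is uniformly integrable by Jensen's inequality. The chain rule gives (i). ∎

**Proof of Theorem 3.3.** By (T3), $\mathcal G/\sqrt n$ and its first two derivatives are $O_P(1)$ on bounded sets. Condition on $\mathcal G,a_t,\omega_t$. The function
$$\ell(v)=\langle\omega_t,\mathcal G(a_t+\rho v)-\mathcal G(a_t-\rho v)\rangle/(2\rho\sqrt n)$$
is odd and $O_P(1)$-Lipschitz. The spherical Poincaré inequality gives $\mathbb E\ell^2=O_P(1/n)$. Hence $h_t=(n/J)\sum_j\ell(v_j)v_j$ has total variance $O_P(n/J)$.

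By the divergence theorem, the mean of $h_t$ is $\mathbb E\,D\mathcal G(a_t+\rho v')^\top\omega_t/\sqrt n$, with $v'$ uniform in the unit ball. The coefficients of the polynomial $a\mapsto\mathbb E\,\mathcal G(a+\rho v')-\mathcal G(a)$ are sums of boundedly many contractions of Gaussian tensors with $\mathbb Ev'^{\otimes j}$, $j\ge1$. These moment tensors have norm $O(n^{-1/2})$. By (T3), the bias of $h_t$ is $O_P(n^{-1/2})$, uniformly in $a_t$ and $\omega_t$.

In the reference iteration, $|\iota_t|/\sqrt n$ and $|\Pi_t\mathsf d_{\gamma_{t+1}}(\theta_{t+1})|$ have positive limits. All updates are therefore locally Lipschitz with $O_P(1)$ constants. By induction, the two iterations differ by $o_P(1)$.

Lemma A.2 and (T1) now couple $\theta_K$ to $\vartheta_{\gamma_K}$, with the same $x^*$, at distance $o_P(1)$. Samples from $p_{\vartheta_{\gamma_K},\gamma_K}$ are exactly exchangeable with $x^*$. All assertions follow from Lemma A.1(iii). ∎

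### A.3 The reduced model

Stop the reference iteration at time $t$. Write $\mathcal F=\mathcal F_t$, $a=a_t$, $\omega=\omega_t$, $\beta=\beta_t$, $\theta=\theta_{t+1}$, $\gamma=\gamma_{t+1}$ and $\nu=p_{\theta,\gamma}$. For a state $x$, write $u=\Pi_tx$, and let $u^*=\Pi_tx^*$.

For $v\in\operatorname{ran}\Pi_t$, expand $\phi(a+v)=\phi(a)+\sum_{j\ge1}\psi_j(v)$ into homogeneous parts. Their spans $\mathcal H_j$ are orthogonal, and
$$\langle\psi_j(v),\psi_j(v')\rangle=\xi^{(j)}(q_t)\langle v,v'\rangle^j/j! .$$
Put
$$\varphi=\sum_{j\ge1}\psi_j,\qquad\psi=\varphi-\psi_1,\qquad\varphi_\le=\sum_{j\le k}\psi_j,\qquad\varphi_>=\varphi-\varphi_\le .$$

Let $W_0$ be the block of $W$ on $(\omega/\beta)\otimes\mathcal H_{\ge2}$. Let $W_\perp$ be its block on $\operatorname{ran}\Pi'_t\otimes\mathcal H_{\ge1}$, which has $m'=m-t-1$ rows. Both blocks lie in $V^\perp$, because $z\mapsto\langle\psi_j(v),\phi(z)\rangle$ vanishes to order $j$ on the span of the $a_i$.

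Extend $\mathbb P'$ to $W$ by making the following independent given $(x^*,\mathcal F)$:

- $W_0\sim\mathcal N(\sqrt n\,\beta\psi(u^*),I)$;
- the rows of $W_\perp$, each centered Gaussian with precision $I+\sigma^{-2}\varphi(u^*)\varphi(u^*)^\top$;
- the rest of $W$ in $V^\perp$, Gaussian with identity covariance and mean $\sqrt n\,P_{V^\perp}(\omega\otimes\phi(a))$.

The last law does not depend on $x^*$.

**Lemma A.3.** *There is $t=t_n\to\infty$, with $t_n\le\log n$, such that $\mathrm{KL}(\mathbb P\|\mathbb P')=o(n)$ on $(x^*,\mathcal F,W)$ and the following hold under $\mathbb P$. First, for every field $f$,*
$$|x^*-a-u^*|\to0,\qquad|u^*|^2\to\bar q,\qquad\mathbb E|f(x^*)-\nu f|^2=\mathsf e_f(\gamma_*)+o(1).\tag{4}$$
*Second, for rational $g\ge0$, let $h=gx^*+\sqrt{g/n}\,Z$ with fresh standard Gaussian $Z$, and let $\hat u=\mathsf d_{\gamma+g}(\theta+h)-a$. Then*
$$|\hat u|^2,\ \langle\hat u,u^*\rangle\to\tilde M(g),\qquad F_{\gamma+g}(\theta+h)-F_\gamma(\theta)\to\tfrac12gq_*+\mathcal M(g).\tag{5}$$

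*Proof.* First fix $t$. Lemma A.2 gives $x^*=a+u^*+o_P(1)$, so $\phi^*=\phi(a)+\varphi(u^*)+o_P(1)$. Moreover, $\omega\otimes\psi_1(u^*)=\sum_{i\le t}k_i(u^*)$ lies in $V$. Hence the mean in (3) differs from the ideal mean by $o_P(\sqrt n)$.

On each row in $\operatorname{ran}\Pi'_t$, the true precision is $I+\sigma^{-2}\phi^\circ\phi^{\circ\top}$. Here $\phi^\circ$ is the projection of $\phi^*$ off $d_1,\dots,d_t$, so $\phi^\circ=\varphi(u^*)+o_P(1)$. On the other rows, the precision differs from $I$ by a bounded matrix of rank at most $t+1$. The divergence is thus $o_P(n)$, and $o(n)$ in expectation as before.

By (T1) and Lemma A.1, (4) and (5) hold up to errors that vanish when $n\to\infty$ and then $t\to\infty$. The error for $f$ is uniform over 1-Lipschitz fields. A diagonal argument gives $t_n$. ∎

From now on we replace $q_t,\gamma,\beta^2,m'/n$ by their limits $q_*,\gamma_*,\alpha/s_*,\alpha$ in scalar formulas, at a deterministic cost $o(1)$. Put $\zeta=\xi_k-\xi_1$.

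Choose an event $\Omega_0$, determined by $(x^*,\mathcal F)$, with $\mathbb P(\Omega_0)\to1$ and two properties. On it, the first two limits in (4) hold with deterministic errors. On it, each limit in (5) holds uniformly in conditional probability.

**The oracle.** Pad $W_0$ with independent standard Gaussians on $\mathcal H_1$, and stack it with $W_\perp$ into a matrix $\mathbf W$. Give the algorithm $\mathcal F$ and all of $W$ except the restriction of $\mathbf W$ to $\mathcal H_{>k}$. One evaluation of $\mathcal G$ then requires one product $\mathbf We$ with $e\in\mathcal H_{>k}$. We may take the successive $e$ to be orthonormal.

We also divide each query into small pieces. Embed $\mathcal H_{>k}$ in $\mathcal H_{>k}\otimes\mathbb R^{T}$ by $e\mapsto e\otimes\mathbf 1/\sqrt T$, and extend $\mathbf W$ by independent standard Gaussians. Answer each query by its $T$ coordinate queries. Let $T\to\infty$ slowly enough that the total number $Q$ is still $o(n^{k+1})$.

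Let $P_i$ project onto the span of $\mathcal H_1,\dots,\mathcal H_k$ and the first $i$ queries. The *progress* $D_i=|P_i\varphi_>(u^*)|^2$ starts at zero and has increments $O(1/T)$.

The *null law* $\mathbb P_0$ is $\mathbb P'$ with $\mathbf W$ replaced by an independent standard Gaussian matrix. Integrating out the unrevealed entries gives the likelihood ratio of the observations at time $i$, for the state $x$ against the null:

$$\frac{\log\Lambda_i(x)}n=\beta\frac{W_0P_i\psi(u)}{\sqrt n}-\frac{\beta^2}2|P_i\psi(u)|^2-\frac{|W_\perp P_i\varphi(u)|^2}{2nv}+\frac{m'}{2n}\log\frac{\sigma^2+|\varphi(u)|^2}{v},\tag{6}$$

where $v=\sigma^2+|(I-P_i)\varphi(u)|^2$.

The density $d\mathbb P'/d\mathbb P_0$ has second moment at most $e^{Cn}$. By Cauchy–Schwarz and (T2), an event of null probability at most $e^{-C'n}$, with $C'>C$, has $\mathbb P$-probability $o(1)$. We call such events *negligible*.

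### A.4 Four auxiliary lemmas

**Lemma A.4 (Gaussian completion).** *Work under $\mathbb P_0$, given $\mathcal F$. Fix $i$, a matrix $X$ of feature vectors and a matrix $\Sigma\succeq0$. Put $\Sigma_i=X^\top P_iX$. There is a matrix $Y$ with independent $\mathcal N(0,\Sigma)$ rows and the following property. On $\{\Sigma_i\preceq\Sigma\}$, given the observations, $Y-\mathbf WP_iX$ has independent $\mathcal N(0,\Sigma-\Sigma_i)$ rows.*

*Proof.* Reveal the directions one at a time, including those of $P_0$. Stop at the end, or just before the accumulated covariance would cease to be $\preceq\Sigma$; this decision is predictable. Then add an independent Gaussian with the missing covariance. The increments are conditionally centered Gaussian, and their covariances sum to $\Sigma$. The exponential martingale identifies the characteristic function of $Y$. ∎

**Lemma A.5 (Uniform bounds).** *Let $\|\mathbf W\|_*$ be the largest injective norm of the symmetric multilinear maps associated with the $\mathbf W\psi_j$. Outside a negligible event, for all $i\le Q$ and all $b\in\operatorname{ran}\Pi_t$ in a fixed ball,*
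$$\|\mathbf WP_i\|_*\le C\sqrt n,\qquad|\mathbf WP_i\varphi_>(b)|\le C\sqrt n\,\min\big\{|b|^3,\ (|P_i\varphi_>(b)|+n^{-1/2})^{1/2}\big\}.$$

*Proof.* Under the null, $\mathbf WP_i$ is a conditional expectation of $\mathbf W$. Jensen's inequality and (T3) give $\mathbb E_0\exp(\sqrt n\|\mathbf WP_i\|_*)\le e^{Cn}$. This proves the first bound. It also gives the bound $|b|^3$, since $k\ge2$.

For each dyadic $\eta\in[n^{-1/2},C]$, take an $\eta$-net of size at most $(C/\eta)^n$. Fix a net point $b$. By Lemma A.4 and the symmetry of the added noise,
$$\mathbb P_0\big(|P_i\varphi_>(b)|\le C\eta,\ |\mathbf WP_i\varphi_>(b)|>C_1\sqrt{\eta n}\big)\le e^{-C_2n/\eta},$$
where $C_2\to\infty$ as $C_1\to\infty$. Take a union bound, and pass from the nets to the ball using the first estimate. ∎

The next lemma uses the optimality condition for mixture likelihoods [19]. Decompositions with covariance control appear in [20, 21], and a different sub-Gaussian decomposition appears in [22].

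**Lemma A.6 (Sub-Gaussian decomposition).** *Let $u$ be a bounded random vector and $\lambda>0$. There is a jointly distributed $b$ with mutual information $I(u;b)\le\lambda\mathbb E|u|^2/2$ and*
$$\mathbb E\big[e^{\langle v,u-b\rangle}\mid b\big]\le e^{|v|^2/2\lambda}\quad\text{for all }v .$$
*In particular, $\mathbb E[u\mid b]=b$.*

*Proof.* Among probability measures $\varrho$ on a centered ball containing the support, choose one that maximizes $\mathbb E\log Z(u)$, where $Z(u)=\int e^{-\lambda|u-b|^2/2}\varrho(db)$. First-order optimality gives
$$\mathbb E\big[e^{-\lambda|u-b|^2/2}/Z(u)\big]\le1$$
for every $b$ in the ball, with equality $\varrho$-almost everywhere. Projection onto the ball extends the inequality to all $b$.

Given $u$, draw $b$ from $e^{-\lambda|u-b|^2/2}\varrho(db)/Z(u)$. Its marginal law is $\varrho$. The inequality at $b+v/\lambda$ is the asserted bound. Finally, $I(u;b)\le-\mathbb E\log Z(u)\le\lambda\mathbb E|u|^2/2$, by comparison with the point mass at zero. ∎

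Given $b$, let $w=u-b$ and let $w'$ be an independent copy. Then $\mathbb E\langle w,w'\rangle^{2j}\le C\lambda^{-j}$. The left side is the squared Hilbert–Schmidt norm of the second moment of $w^{\otimes j}$. Consequently, if $\lambda\ge1$ and $\chi=\sum_{j=j_0}^dT_jw^{\otimes j}$ with $\|T_j\|_{\rm op}\le C$, then

$$\|\mathbb E\chi\chi^\top\|_{\rm HS}\le C\lambda^{-j_0/2}.\tag{7}$$

**Lemma A.7 (Two samples).** *Let $\mathcal S$ be an observation that includes $\mathcal F$ and $\mathbf WP_0$, with null law $\mathsf R$ given $\mathcal F$. Under a law $\mathbb Q$, let $x^1,x^2$ be independent posterior samples given $\mathcal S$. Put*
$$\mathcal K=\mathbb E\,\mathrm{KL}(\mathbb Q_{x^*,\mathcal S|\mathcal F}\,\|\,\Lambda_0\cdot\nu\otimes\mathsf R),\qquad U=\mathbb E\,\mathrm{KL}(\mathbb Q_{\mathcal S|\mathcal F}\|\mathsf R).$$
*Then*
$$\mathbb E\,\mathrm{KL}(\mathbb Q_{x^1,x^2|\mathcal F}\|\nu\otimes\nu)+U\le2\mathcal K+Cn\,\mathbb E|\langle u^1,u^2\rangle| .$$

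*Proof.* Let $\Theta=\mathbb E_{\mathsf R}[\Lambda_0(x^1)\Lambda_0(x^2)]$. A Gaussian integral gives
$$\Theta=e^{n\beta^2\langle P_0\psi(u^1),\psi(u^2)\rangle}\Big(1-\frac{\langle\varphi_\le(u^1),\varphi_\le(u^2)\rangle^2}{(\sigma^2+|\varphi(u^1)|^2)(\sigma^2+|\varphi(u^2)|^2)}\Big)^{-m'/2}.$$
Hence $\log\Theta\le Cn|\langle u^1,u^2\rangle|$.

Compare the law of $(x^1,x^2,\mathcal S)$ with the probability measure $\Theta^{-1}\Lambda_0(x^1)\Lambda_0(x^2)\cdot\nu\otimes\nu\otimes\mathsf R$. By the chain rule, the expected divergence is $2\mathcal K-U+\mathbb E\log\Theta$. Apply data processing to $(x^1,x^2)$. ∎

### A.5 Proof of Theorem 3.4(a)

We show that small progress cannot move the posterior mean, even with $o(n)$ nats of advice. On the other hand, progress with $o(n^{k+1})$ queries requires such a move.

Let $\mathbb Q$ be $\mathbb P$ conditioned on an event of probability bounded below, on which $\Omega_0$ and the bounds of Lemma A.5 hold. By (T2), $\mathrm{KL}(\mathbb Q\|\mathbb P')=o(n)$. Let $j\le Q$ be a random index, which may depend on $x^*$, such that

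$$D_j=\Delta+o(1)\quad\text{under }\mathbb Q,\tag{8}$$

with a constant $\Delta\in[0,1]$ and a deterministic error. Until the end of this subsection, expectations refer to $\mathbb Q$, and the constants $C,c$ do not depend on $\Delta$.

Write $P=P_j$. Let $\mathcal S$ consist of $j$ and everything the algorithm knows at time $j$. Choose $\delta\to0$ with $\delta\ge1/\log n$ and $Q=o((\delta n)^{k+1})$. Apply Lemma A.6 with $\lambda=\delta n$ to the law of $u^*$ given $\mathcal S$. Let $\mu$ be the law of $x^*$ given $(\mathcal S,b)$, and put $r=|b|^2\le\bar q+o(1)$.

**Step 1: Progress requires a shift of the mean.** Expand $\varphi_>(b+w)$ in powers of $w$. The terms of degree at most $k$ have norm at most $C|b|$. Let $\chi$ be the sum of the others. Since $P$ has rank at most $Q$ on $\mathcal H_{>k}$, (7) gives
$$\mathbb E_\mu|P\chi|^2\le C\sqrt Q\,(\delta n)^{-(k+1)/2}=o(1).$$
Therefore

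$$\Delta\le Cr+o(1).\tag{9}$$

**Step 2: The posterior has nonnegative free energy.** Given $\mathcal F$, the $\mathbb P'$-law of $(x^*,\mathcal S)$ is at most $(Q+1)\Lambda_j\cdot\nu\otimes\bar{\mathsf R}$. Here $\bar{\mathsf R}$ draws $j$ uniformly and the observations from the null. Data processing and the chain rule give
$$\mathbb E\,\mathrm{KL}(\mathbb Q_{x^*|\mathcal S}\|\nu)-\mathbb E\log\Lambda_j(x^*)\le o(n)+\log(Q+1).$$
Revealing $b$ adds at most $C\delta n$ to the first term. Hence

$$\mathbb E\,\Phi\ge-o(1),\qquad\text{where }\ \Phi=\tfrac1n\big[\mathbb E_\mu\log\Lambda_j-\mathrm{KL}(\mu\|\nu)\big].\tag{10}$$

Lemma A.5 also gives $\Phi\le C$.

**Step 3: A bound depending only on the mean.** For a large constant $C_0$, define
$$S(b)=\sup_{|h|\le C_0,\ 0\le g\le C_0}\big[\langle h,a+b\rangle-\tfrac g2-F_{\gamma+g}(\theta+h)+F_\gamma(\theta)\big].$$
Put $s_r=s_*-\xi_k(r)$ and $\tau_r=s_r-\xi_k'(r)(\bar q-r)\ge\sigma^2$. Define
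$$\mathcal T(b)=\beta\frac{W_0P_0\psi(b)}{\sqrt n}-\frac{|W_\perp\varphi_\le(b)|^2}{2n\tau_r}-\frac{\beta^2}2\big[\zeta(r)+\zeta'(r)(\bar q-r)\big]-\frac\alpha2\log\frac{s_r}{s_*}-S(b).$$
We claim that

$$\Phi\le\mathcal T(b)+C\min(r^{3/2},\Delta^{1/4})+o_P(1).\tag{11}$$

The proof uses many nearly orthogonal samples to pay for a union bound, an idea of Subag [23].

For $u=b+w$, put
$$\chi'=D\varphi_\le(b)w,\qquad\chi''=\varphi(u)-\varphi(b)-\chi'\in\mathcal H_{\ge2}.$$
Let $e=|P\varphi_>(b)|^2$. By (7) and (8), $e\le\min(Cr^3,\Delta)+o(1)$. Set
$$\kappa'=\xi_k'(r)(\bar q-r),\qquad\kappa''=\xi_k(\bar q)-\xi_k(r)-\kappa'+\Delta-e,\qquad v=s_*-\xi_k(\bar q)-\Delta .$$

Draw $N=\lceil\log^3n\rceil$ independent samples from $\mu$. Consider the Gram matrix of their $2N$ vectors $\chi'$ and $P\chi''$. By (7), entries from different samples have second moment $O(1/\delta n)$. Within one sample, $\langle b,w\rangle$ and $\langle P\varphi_>(b),\varphi_>(u)-\varphi_>(b)\rangle$ have second moment $O((\delta n)^{-1/2})$.

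When $w\perp b$, the homogeneous parts of $\varphi_\le(b+w)$ are orthogonal, with squared norms $\xi_k^{(l)}(r)|w|^{2l}/l!$. Together with (4) and (8), this gives a deterministic $\eta\to0$ such that, with $\mu^{\otimes N}$-probability $1-o(1)$,

$$\Sigma-2\eta I\preceq\text{Gram}\preceq\Sigma,\qquad\Sigma=\operatorname{diag}(\kappa'+\eta,\kappa''+\eta)\otimes I_N .\tag{12}$$

Put $R=W_\perp P\varphi(b)/\sqrt n$, $X'=W_\perp\chi'/\sqrt n$ and $(X_0'',X'')=\mathbf WP\chi''/\sqrt n$. These are bounded by Lemma A.5. With $\tau=v+\kappa''=\tau_r-e$, define
$$\ell=\beta X_0''-\frac{|R+X'+X''|^2}{2v}+\frac{\langle R,X'\rangle}\tau .$$
Suppose $\sqrt nX'$ and $\sqrt n(X_0'',X'')$ were independent centered Gaussians with the variances in $\Sigma$. Integrating first over $(X_0'',X'')$ and then over $X'$ would give $\frac1n\log\mathbb Ee^{n\ell}=\ell_0+o(1)$, where
$$\ell_0=\frac{\beta^2\kappa''}2-\frac{|R|^2}{2\tau}+\frac\alpha2\log\frac v{\tau+\kappa'} .$$

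Now treat $j,b,R,\kappa',\kappa'',h,g$ and a level $z$ as fixed parameters in their bounded ranges. Let $A$ be the set of $N$-tuples of states that satisfy (12), have bounded $X',X_0'',X''$, and have average $\ell$ at least $z$.

For a fixed tuple, apply Lemma A.4. With conditional probability at least $1/2$, the added noise changes the average of $\ell$ by at most $C\sqrt\eta$. Markov's inequality therefore gives
$$\mathbb E_0\big[p_{\theta+h,\gamma+g}^{\otimes N}(A)\mid\mathcal F\big]\le2e^{-nN(z-\ell_0-o(1))}.$$
A $1/n$-net of the parameters has $e^{O(n\log n)}$ points. So, outside a negligible event, this bound holds without the expectation at every net point, with an extra factor $e^{n\log^2n}=e^{o(nN)}$.

Round the actual parameters to the net. This changes $\ell$ by $O(1/n)$ and the Gram matrix by $O(N/n)$, which we absorb in $\eta$. By the law of large numbers, $\mu^{\otimes N}(A)=1-o(1)$ for some $z=\mathbb E_\mu\ell-o(1)$. Hence (T2) gives, uniformly in $h$ and $g$,
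$$\tfrac1n\mathrm{KL}(\mu\|p_{\theta+h,\gamma+g})\ge\mathbb E_\mu\ell-\ell_0-o(1).$$
Since $\mathbb E_\mu x=a+b+o(1)$ and $\mathbb E_\mu|x|^2=1+o(1)$, it follows that
$$\tfrac1n\mathrm{KL}(\mu\|\nu)\ge S(b)+\mathbb E_\mu\ell-\ell_0-o(1).$$

Terms linear in $w$ have mean zero under $\mu$. So (6) gives
$$\tfrac1n\mathbb E_\mu\log\Lambda_j=\mathbb E_\mu\ell+\beta\frac{W_0P\psi(b)}{\sqrt n}-\frac{\beta^2}2(\zeta(\bar q)+\Delta)+\frac\alpha2\log\frac{s_*}v+o(1).$$
Subtract the last two displays, using
$$\tau+\kappa'=s_r-e,\qquad\zeta(\bar q)+\Delta-\kappa''=\zeta(r)+\zeta'(r)(\bar q-r)+e .$$
The result differs from $\mathcal T(b)$ by $O(e+|\mathbf WP\varphi_>(b)|/\sqrt n)$. Lemma A.5 now gives (11).

**Step 4: Gaussian comparison.** This step applies comparison inequalities after conditioning on message passing, as in [24]. Put
$$g_r=2\mathsf H_k'(r)=\alpha\xi_k'(r)/s_r-\gamma_*,$$
$$\mathcal V(r)=\Big[\tfrac12g_rr-\mathsf H_k(r)-\mathcal M(g_r)\Big]+\frac1{2L}\Big(\sqrt r-\sqrt{\tilde M(g_r)}\Big)_+^2 .$$
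We claim that

$$\mathcal T(b)\le-\mathcal V(r)+o_P(1).\tag{13}$$

Sub-Gaussianity gives $\langle b,u^*\rangle=r+o_P(1)$, and $\mathcal T$ is $C$-Lipschitz by Lemma A.5. After rescaling $b$ to a finite grid of radii, it therefore suffices to bound $\mathcal T$ on
$$\mathcal B=\{b\in\operatorname{ran}\Pi_t:\ |b|^2=r,\ |\langle b,u^*\rangle-r|\le\eta\}$$
for fixed $r$ and $\eta$, up to $O(\eta)+o_P(1)$. We omit such errors below. Work under $\mathbb P'$, given $(x^*,\mathcal F)\in\Omega_0$.

Let $\lambda=(\alpha/s_r-\beta^2)^{1/2}$. Then
$$-\frac{|W_\perp\varphi_\le(b)|^2}{2n\tau_r}\le-\lambda\frac{|W_\perp\varphi_\le(b)|}{\sqrt n}+\frac{\lambda^2\tau_r}2 .$$
On $\mathcal B$, the first term of $\mathcal T$ has mean $\beta^2\zeta(r)$. Each coordinate of $W_\perp\varphi_\le(b)$ has variance $\xi_k(r)s_r/s_*$, and $\lambda\sqrt{\alpha\xi_k(r)s_r/s_*}=\beta^2\xi_k(r)$.

Apply Gordon's inequality to $W_\perp$. The remaining centered Gaussian process, including the noise in $W_0$, has increment variances at most
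$$\big[\beta^2\zeta'(r)+\lambda^2\xi_k'(r)\big]\,|b-b'|^2/n=g_r|b-b'|^2/n .$$
Here we used that the row covariance is at most $I$, and that $r^l-z^l\le lr^{l-1}(r-z)$ for $|z|\le r$. Take a rational $g\in(g_r,g_r+\eta)$. Sudakov–Fernique replaces this process by $\sqrt{g/n}\,\langle Z,b\rangle$.

Let $h$ and $\hat u$ be as in (5). Evaluate the supremum defining $S$ at $h+(b-\hat u)/L$, which is admissible with high probability when $C_0$ is large. Since $\nabla F_{\gamma+g}$ is $L$-Lipschitz, (5) gives, uniformly on $\mathcal B$,
$$S(b)\ge\sqrt{g/n}\,\langle Z,b\rangle+gr-\tfrac12g\bar q-\mathcal M(g)+\tfrac1{2L}\big(\sqrt r-\sqrt{\tilde M(g)}\big)_+^2 .$$
The errors here also vanish in expectation, because all terms are bounded by $C(1+|Z|/\sqrt n)$.

Collect the terms, using
$$\lambda^2\tau_r=\beta^2\xi_k(r)-\lambda^2\xi_k'(r)(\bar q-r),\qquad\beta^2(\xi_k(r)-\zeta(r))=\gamma_*r .$$
This gives $\mathbb E'\sup_{\mathcal B}\mathcal T\le-\mathcal V(r)$, and the same bound for the supremum of the linearized expression that dominates $\mathcal T$. The latter supremum is $C/\sqrt n$-Lipschitz in the underlying Gaussians. Any fixed excess therefore has exponentially small $\mathbb P'$-probability, and (T2) gives (13).

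**Step 5: The barrier.** The function $\mathsf H_k$ is strictly convex, with $\mathsf H_k(0)=\mathsf H_k'(0)=0$. For $r>0$, put $\tilde r=\tilde M(g_r)\in(0,\bar q)$. The hypothesis and convexity give
$$\mathcal M(g_r)=\tfrac12g_r\tilde r-\mathsf C(\tilde r)<\tfrac12g_r\tilde r-\mathsf H_k(\tilde r)\le\tfrac12g_rr-\mathsf H_k(r).$$
So the bracket in $\mathcal V$ is positive on $(0,\bar q]$.

Since $k\ge2$, we have $g_r=\Gamma'(q_*)r+O(r^2)$. Strict stability then makes the second term of $\mathcal V$ at least $cr$ near zero. By continuity, $\mathcal V(r)\ge cr$ on $[0,\bar q]$.

Also, $\min(r^{3/2},\Delta^{1/4})\le r\Delta^{1/12}$. Combining (10), (11) and (13),
$$(c-C\Delta^{1/12})\,\mathbb Er\le o(1).$$
Hence there is $\Delta_0>0$ such that $\Delta\le\Delta_0$ implies $\mathbb Er\to0$. By (9), it then implies $\Delta=0$.

**Step 6: Conclusion.** Suppose that $\mathbb P(D_Q\ge\Delta)$ is bounded below along a subsequence, for some $\Delta\in(0,\Delta_0]$. Include this event in the conditioning, and let $j$ be the first index with $D_j\ge\Delta$. The increments of $D$ are $o(1)$, so (8) holds. This contradicts Step 5. Therefore $D_Q\to0$ in probability.

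We may now take $j=Q$ and $\Delta=0$, conditioning on an event of probability $1-o(1)$. Step 5 gives $r\to0$.

Draw two independent posterior samples given $\mathcal S$, and attach to the first its vector $b^1$. In
$$\langle u^1,u^2\rangle=\langle b^1,u^2\rangle+\langle u^1-b^1,u^2\rangle,$$
the first term vanishes because $r\to0$, and the second by sub-Gaussianity.

By (6) and Lemma A.5, $|\log(\Lambda_Q/\Lambda_0)(x^*)|=o(n)$ under $\mathbb Q$. Thus $\mathcal K=o(n)$ in Lemma A.7. That lemma shows that the law of $x^2$ given $(x^1,\mathcal F)$ has expected divergence $o(n)$ from $\nu$. By Lemma A.1(iii),
$$\mathbb E\big|\mathbb E[f(x^*)\mid\mathcal S]-\nu f\big|^2=\mathbb E\langle f(x^1)-\nu f,\ f(x^2)-\nu f\rangle\to0 .$$
So no $\mathcal S$-measurable estimator improves on $\nu f$ by more than $o(1)$ under $\mathbb Q$. The conditioning event has probability $1-o(1)$ and $f$ has bounded oscillation, so (4) proves (a). ∎

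### A.6 Proof of Theorem 3.4(b)

A partial derivative of $\mathcal G$ of order at most $k$ can be computed exactly from $O(1)$ evaluations, by polynomial interpolation on a coordinate plane of dimension at most $k$. Thus $O(n\log n+n^k)$ evaluations suffice to run the reference iteration and obtain $\mathcal S=(\mathcal F,\mathbf WP_0)$.

Let $\mathbb Q=\mathbb P(\cdot\mid\Omega_0)$. The algorithm returns $\mathbb E_{\mathbb Q}[f(x^*)\mid\mathcal S]$.

**Step 1: Interpolation.** We use an interpolation of the kind that is standard for replica formulas; see [25]. Let $\mathbb Q'$ draw $(x^*,\mathcal F)$ from $\mathbb Q$, and then draw $\mathbf W$ from its ideal conditional law. The *evidence* of an observation is its expected divergence from its standard Gaussian null, given $\mathcal F$, under $\mathbb Q'$.

Fix $r$ with $\mathsf H_k(r)>\mathsf C(r)$, and put $g=2\mathsf H_k'(r)$. Split $W_0P_0$ into $m'$ independent Gaussian observations with means $\sqrt{n/m'}\,\beta P_0\psi(u^*)$. By sufficiency, this preserves the evidence. A *real packet* consists of one such observation and one row of $W_\perp P_0$. A *comparison packet* is $\sqrt{ng/m'}\,u^*+Z$. We replace the packets one at a time.

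Throughout, also observe $\sqrt{n\eta}\,u^*+Z'$, with $\eta$ known and uniform on $[0,n^{-1/2}]$. This changes the evidence by $O(\sqrt n)$. Let $\bar u$ and $\Sigma$ be the posterior mean and covariance of $u^*$ given everything except the packet being replaced. Since $\partial_\eta\mathbb E\operatorname{tr}\Sigma=-n\,\mathbb E\operatorname{tr}\Sigma^2$, we have $\mathbb E\|\Sigma\|_{\rm HS}^2=O(n^{-1/2})$.

The overlap of two posterior samples therefore concentrates at $\bar r=|\bar u|^2$. So the posterior means of $\varphi_\le(u^*)$ and $P_0\psi(u^*)$ have squared norms $\xi_k(\bar r)$ and $\zeta(\bar r)$. Here and in the next two paragraphs, errors are $o(1)$ in $L^1$, uniformly over packets.

*Real packet.* The null is a product, so the conditional evidence is at least the sum of the evidences of the two parts. The first part contributes at least half the squared norm of its mean, which is $\zeta(\bar r)/2s_*$. Project the row onto the direction of the posterior mean of $\varphi_\le(u^*)$. This projection has second moment at most $1-z$, where $z=\xi_k(\bar r)/s_*$. It therefore contributes at least $-\frac12[z+\log(1-z)]$. The sum is $\mathsf H_k(\bar r)/\alpha$.

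*Comparison packet.* Put $c'=ng/m'$. The conditional evidence equals $c'\bar r/2$ plus the divergence of the centered mixture from the null. The latter is at most
$$\log\mathbb Ee^{c'\langle u^1-\bar u,\,u^2-\bar u\rangle}\le C\|\Sigma\|_{\rm HS}^2 .$$
So the conditional evidence is $g\bar r/2\alpha$.

By convexity, $\mathsf H_k(\bar r)-g\bar r/2\ge\mathsf H_k(r)-gr/2$. Summing over packets, the real evidence exceeds the comparison evidence by at least $n[\mathsf H_k(r)-gr/2]-o(n)$.

Together, the comparison packets form a Gaussian channel of strength $g$. By Girsanov's theorem, its evidence is $\frac n2\int_0^g\mathbb E|\bar u_{g'}|^2dg'$, where $\bar u_{g'}$ is the posterior mean at strength $g'$. In (5) we may replace $x^*$ by $a+u^*$. This gives an estimator showing that $\mathbb E|\bar u_{g'}|^2\ge\tilde M(g')-o(1)$ for rational $g'$, and then for all $g'$ by monotonicity. Hence the evidence of $\mathbf WP_0$ is at least

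$$n\big[\mathsf H_k(r)-\tfrac12gr+\mathcal M(g)\big]-o(n)\ \ge\ n\big[\mathsf H_k(r)-\mathsf C(r)\big]-o(n)\ \ge\ cn .\tag{14}$$

**Step 2: Return to the true law.** The evidence in (14) equals $\mathbb E_{\mathbb Q'}\log\mathcal Z$, where $\mathcal Z=\int\Lambda_0\,d\mathbb Q_{x^*|\mathcal F}$. By Lemma A.3, (T1) and (T2), we can couple $\mathbf W\sim\mathbb Q$ and $\mathbf W'\sim\mathbb Q'$, with the same $(x^*,\mathcal F)$, so that $\mathbb E\|\mathbf W-\mathbf W'\|_{\rm HS}^2=o(n)$. By (6),
$$|\log\mathcal Z(\mathbf W)-\log\mathcal Z(\mathbf W')|\le C\big(\sqrt n+\|\mathbf W'\|_*+\|\mathbf W-\mathbf W'\|_{\rm HS}\big)\|\mathbf W-\mathbf W'\|_{\rm HS}.$$
Also, $\mathbb E\|\mathbf W'\|_*^2=O(n)$ by (T3). Hence $\mathbb E_{\mathbb Q}\log\mathcal Z\ge cn$, after decreasing $c$. Since $\mathcal Z$ has null mean one, the variational formula for divergence gives $U\ge cn$ in Lemma A.7.

**Step 3: Estimation.** We have $\mathcal K=o(n)$, so Lemma A.7 gives $\mathbb E|\langle u^1,u^2\rangle|\ge c$. Therefore
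$$\mathbb E\big\|\mathbb E[u^*u^{*\top}\mid\mathcal S]\big\|_{\rm HS}^2=\mathbb E\langle u^1,u^2\rangle^2\ge c^2 .$$
On the other hand, by (5) with $g=0$,
$$\|\nu(uu^\top)\|_{\rm HS}\le|\Pi_t\mathsf d_\gamma(\theta)|^2+L/\sqrt n\to0 .$$
Since $uu^\top=\Pi_tf(x)\Pi_t$, it follows that $\mathbb E|\mathbb E[f(x^*)\mid\mathcal S]-\nu f|^2\ge c^2-o(1)$ under $\mathbb Q$.

By Pythagoras' identity, the algorithm improves on $\nu f$ by at least this amount. All estimators involved are bounded and $\mathbb P(\Omega_0)\to1$, so (4) proves (b). ∎
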